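# Breach-Proof Data Storage using Random Mixing: A Nearly Tight Memory–Sample Tradeoff for Even-Degree Statistics

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data store is pan-private if it remains differentially private against an intruder who copies its memory once and also sees what is finally published. We ask how small such a store can be while still supporting nonlinear models. Consider records of d bits, a fixed even k, and stores that estimate all moments of order at most k of every dataset to a small constant error, with constant ε and polynomially small δ. For any memory size M ≥ d^{1+γ} bits, with γ > 0 fixed, we show that the number of records required is d^{k/2} + d^k/M, up to logarithmic factors. The upper bound is attained by storing noisy random mixtures of lifted records. The lower bound covers every streaming algorithm, although about d bits suffice without privacy. We also prove a law for arbitrary bounded statistics on a finite domain: a pan-private store with n records and M bits can be replaced by one with about √(nM) records, at a constant-factor loss in accuracy and with no bound on running time.**

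## I. Introduction

Training a model privately does not protect the storage from which the training data are read. Lee et al. [1], [2] proposed to close this gap by keeping only noisy averages of randomly chosen records. Their algorithm, DPMix, is cheap and differentially private. In their experiments it supports nonlinear models far better than local perturbation or random projection.

This raises a basic question. Is mixing merely better than two baselines, or is it the right way to hold data under a breach threat? To answer it, one must compare mixing with every method whose memory is safe to lose. Such methods are called *pan-private* [3]. Their two main costs are the number n of records needed for useful accuracy and the number M of bits stored.

In this work, we determine the tradeoff between these costs for the moments of order at most k of d-bit records, for even k. These moments determine the training loss of every model whose loss has degree k, such as a decision tree of depth k − 1. For stores that must be accurate on every dataset, and for M ≥ d^{1+γ}, the answer is

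$$n=\tilde\Theta\left(d^{k/2}+d^k/M\right). \tag{1}$$

Corollary 1 gives the precise conditions. The corner n ≈ M ≈ d^{k/2} is reached efficiently by DPMix, applied to the monomials of degree at most k/2, with polylogarithmically many mixtures. This store is quadratically smaller than a noisy table of the moments.

Our main contribution is the converse. To our knowledge, it is the first memory–sample lower bound for pan-private release of moments. Its proof also yields a square-root law for every finite family of bounded statistics (Theorem 4).

### A. Related work

*1) Private data publishing by mixing:* Li et al. [4] mix extracted features and optimize the mixture degree for linear regression. Blocki et al. [5] showed that Gaussian combinations of records privately reveal second moments. Estimating second moments from random sums goes back to [6]. Our Theorem 1 is a short combination of these ideas. These works do not compare mixing with arbitrary algorithms of bounded memory.

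*2) Pan-privacy:* The notion is due to Dwork et al. [3]. We use the one-intrusion version of [7]. Pan-private sketches were developed in [8]. The closest lower bound is that of Cheu and Ullman [9], whose hybrid argument gives n = Ω(d^{k/2}) regardless of memory. We start from their argument, which by itself does not detect the size of the state.

*3) Memory lower bounds:* Nonprivate tradeoffs are known for weak correlations [10], parity learning [11], and the coin problem [12]. For our task at constant accuracy, no nonprivate argument can rule out more than Õ(d) bits, since a random sample suffices. Privacy is known to increase space in other streaming problems, under cryptographic assumptions [13] and unconditionally [14].

*4) Private query release:* Edmonds et al. [15] characterize non-interactive local privacy by a factorization norm, and Theorem 4 is in a similar spirit. Our upper bounds use several known tools: small synthetic datasets [16], random projection followed by a convex fit [17], debiasing [18], sandwiching by duality [19], reweighting of queries [20], and Newman's reduction of public randomness [21].

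### B. Notation

The record domain 𝒳 is finite, and a *statistic* is a function q: 𝒳 → [−1, 1]. For any function f, we write f(D) for its average over a dataset D and f(P) for its mean under a distribution P. On {±1}^d, the *moments of order at most k* are the parities χ_A(x) = ∏_{i∈A} x_i with |A| ≤ k.

Rounding to the nearest integer is denoted by ⌊·⌉. The letters C and c denote positive absolute constants. Throughout, α, ε, δ ∈ (0, 1]. The symbols Õ and Θ̃ hide factors polynomial in 1/α, 1/ε, and the logarithms of 1/δ, d, log|𝒳|, and the numbers of records, features and statistics.

## II. Data storage algorithm

Records x_1, …, x_n arrive one at a time, with n known in advance. A *store* starts from a random state S_0 and draws S_t from a distribution determined by t, S_{t−1} and x_t. The final state S_n is published. The store has M ≥ 1 bits if each S_t takes at most 2^M values. We write M = ∞ for a countable state space. Everything kept between arrivals is counted, including random bits. Computation within an update is unrestricted.

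We now describe a streaming form of DPMix. Fix a *lifting* Φ: 𝒳 → {±1}^m, a mixture degree ℓ, and an even number T of mixtures. Let p = ℓ/n. The store accumulates

$$Z_u=\lfloor G_u\rceil+\sum_{i=1}^n b_{u,i}\Phi(x_i)+\lfloor G'_u\rceil,\qquad u=1,\dots,T, \tag{2}$$

where b_{u,i} ∼ Bern(p) and G_u, G'_u ∼ N(0, ℓI_m) are all independent. The first noise term initializes the memory, and the second is added in the last update. Coordinates are kept modulo an integer K and read as the residues nearest to zero. Up to rounding, Z_u/ℓ is a DPMix mixture of lifted records, with independent sampling in place of a fixed-size subset.

For a ≠ b, the average of Φ_aΦ_b is estimated by

$$\frac2T\sum_{u=1}^{T/2}Y_{u,a}Y_{u,b},\qquad Y_u=\frac{Z_{2u}-Z_{2u-1}}{\sqrt{2\ell(1-p)}}, \tag{3}$$

clipped to [−1, 1]. For a = b the average is 1.

## III. Main Results

We first show what mixing achieves, then prove the converse, and finally turn to arbitrary statistics.

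### A. Privacy and utility guarantees

Two distributions are (ε, δ)-*close* if each gives every event at most e^ε times the probability that the other gives it, plus δ. A store is (ε, δ)-*pan-private* if, for every t, the laws of (S_t, S_n) on any two datasets differing in one record are (ε, δ)-close.

A store is α-*accurate* for q_1, …, q_N if there are estimates q̂_j(S_n) ∈ [−1, 1] with

$$\mathbb E\max_j|\hat q_j-q_j(D)|\le\alpha\quad\text{for every }D\in\mathcal X^n .$$

**Theorem 1 (Storage guarantee):** For a sufficiently large absolute constant C_0, set

$$T=2\left\lceil \frac{C_0\ln^3(2m)}{\alpha^2}\right\rceil,\quad \ell=\left\lceil 9m\ln\frac{10T}{\delta}\right\rceil,\quad K=\left\lceil\frac{32Tm\ell}{\alpha}\right\rceil .$$

For every n ≥ 6ℓ√(T ln(8/δ))/ε, the store (2) is (ε, δ)-pan-private and α-accurate for all products Φ_aΦ_b. It needs Õ(m) records and Tm⌈log₂K⌉ = Õ(m) bits.

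For even k, let Φ list the parities of order at most k/2. Then m = O(d^{k/2}), and the products include every moment of order at most k.

This suffices for training. Suppose every loss in a model class is a polynomial of degree at most k whose coefficients have absolute sum at most B. Minimizing the estimated loss then gives expected excess training loss at most 2Bα. For decision trees of depth k − 1, with the label as one of the d bits, one can take B = 2^k.

With less memory, the store can attend to different moments at different random times. Appendix A describes this variant.

**Theorem 2 (Low-memory guarantee):** Fix k and γ > 0, and let d^{1+γ} ≤ m ≤ d^{⌊k/2⌋}. There is n_0 = Õ(d^k/m) such that, for every n ≥ n_0, some (ε, δ)-pan-private store with Õ(m) bits is α-accurate for all moments of order at most k. The hidden factors, including their exponents, depend on k and γ. The updates may take time exponential in d.

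### B. A converse for all stores

Let λ = ⌈log₂ n⌉ + 1.

**Theorem 3 (Memory–sample lower bound):** Let χ_1, …, χ_N be distinct nonconstant parities on {±1}^d, with N ≥ 20. Consider an (ε, δ)-pan-private store with n records and M bits, where δ ≤ 1/(80nλ). Suppose that either

(a) it is 1/10-accurate for these parities, or

(b) n ≥ 200 ln(2N), and S_n determines an index ĵ with 𝔼[max_j χ_j(D) − χ_ĵ(D)] ≤ 1/10 for every D.

Then

$$nM\ge \frac{cN}{\lambda^2}\qquad\text{and}\qquad n\ge\frac c\varepsilon\sqrt{\frac N\lambda}. \tag{4}$$

Part (b) covers a store built only to train the best sparse parity classifier, by letting each χ_j include the label.

We outline the proof here and complete it in Appendix B. A state of M bits holds at most M bits of information about independent records. Privacy converts this into a bound on the state's *first-order* response to a change in their distribution. The difficulty is that a store can notice evidence, act on it, and reuse the memory, so its actual response need not be first-order.

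We handle this by interrupting the signal with bursts of uniform records on every time scale. A conditional prediction of the store's final answer is a bounded martingale, and the bursts force it to vary slowly on all those scales. A dyadic summation by parts then reduces the full response to first-order responses.

**Corollary 1 (Optimal tradeoff):** Fix an even k ≥ 2, γ ∈ (0, 1], α ≤ 1/10 and ε, and let δ = d^{−2k}. For large d and every M ≥ d^{1+γ}, the least n admitting an M-bit (ε, δ)-pan-private store that is α-accurate for all moments of order at most k satisfies (1).

*Proof:* For the lower bound we may assume n ≤ d^k, and Theorem 3 then applies with N = Θ(d^k). For the upper bound, use Theorem 1 if its store fits in M bits. Otherwise use Theorem 2 with γ/2 in place of γ and m = M/polylog(d). ■

The restriction on M is nearly necessary. On n copies of a record x, a 1/10-accurate store reveals x with probability at least 0.9. Hence M ≥ d − 1.

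### C. Arbitrary statistics

**Theorem 4 (Square-root law):** Let q_1, …, q_N be any statistics on a finite domain 𝒳. Suppose they have an α-accurate (ε, δ)-pan-private store with n records and M ≤ ∞ bits, where δ ≤ α/(8nλ). Let

$$n_1=\min\{n,\sqrt{nM}\}.$$

There is n_0 = Õ(n_1) such that, for every number of records n′ ≥ n_0, they have a 100α-accurate (ε, δ)-pan-private store with

$$\tilde O\left(n_1\sqrt{\log|\mathcal X|}+\log|\mathcal X|\right)$$

bits. No bound on its running time is asserted.

The theorem has two consequences. First, a store that keeps much less than one bit per record uses far more records than accuracy 100α requires. Second, any store can be shrunk to about √(log|𝒳|) bits per record, plus about log|𝒳| bits, with the same loss in accuracy.

Both rates occur. For even-order moments, mixing attains Õ(1) bits per record. For first-order moments, Õ(√d) records suffice while d − 1 bits are necessary.

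## IV. Performance Comparisons

Table I compares guarantees for moments of a fixed even order k. The noisy table adds Gaussian noise to one counter per moment, at the start and at the end. The random projection entry follows by applying Theorem 4 to that table.

TABLE I: Sufficient resources, up to the factors hidden in Õ.

| Method | Pan-private | Records | Bits |
|---|---|---|---|
| Random sample | no | 1 | d |
| Sample, then private release [22] | no | d^{1/2} | d^{3/2} |
| Local perturbation of parities [23] | yes | d^k | d^k |
| Noisy table | yes | d^{k/2} | d^k |
| Random projection (Theorem 4) | yes | d^{k/2} | d^{(k+1)/2} |
| **Mixing (Theorem 1)** | yes | d^{k/2} | d^{k/2} |
| **Low-memory mixing (Theorem 2)** | yes | d^k/m | m |

By Theorem 3, no pan-private store improves the product of the last two columns in the mixing rows by more than the hidden factors.

## V. Conclusion

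We show that random mixing attains the optimal memory–sample tradeoff, up to logarithmic factors, among all pan-private stores for moments of even order. The lower bound extends to a square-root law for arbitrary statistics.

Three limitations remain. For k > 2 the mixtures lie in a lifted space, so they lose the same-domain property emphasized in [1]. For odd k, Theorem 2 matches the converse only up to M ≈ d^{(k−1)/2}. Finally, the converse uses datasets whose distribution changes over time. We do not prove it for stores that need only be accurate on i.i.d. records.

## Appendix A: Mixing with Less Memory

The following lemma combines stores for different groups of statistics. All stores in it are (ε, δ)-pan-private.

**Lemma 1 (Merging):** Split at most N statistics on {±1}^d into β groups. Suppose each group has an α-accurate store with M_0 bits for every length at least n_0 ≥ 1/α. Let s ≥ 2 ln(2Nβ)/α² be an integer. For every n ≥ βsn_0, the whole family has a 7α-accurate store with M_0 + βs²d + s⌈log₂β⌉ bits.

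*Proof:* Divide the stream into s rounds of β segments, each of length ⌊n/(βs)⌋. Ignore the remaining records. There are fewer than βs ≤ αn of them, so this changes each average by at most 2α.

In each round, assign segments to groups by an independent uniform cyclic shift, which is stored. On each segment, run a fresh store for its group. When the segment ends, replace that store by a list of s records whose statistics in the group are closest, in maximum norm, to its estimates. Estimate each statistic by averaging over the s lists of its group. This uses the stated memory.

Given the shifts, each record enters at most one inner store. An intruder sees a function of the final states of the inner stores and one intermediate state. Privacy follows.

By Hoeffding's inequality, some list of s records is within α of a segment's true statistics. The chosen list therefore has expected maximum error at most 3α. Given the shifts, these errors are independent and lie in [0, 2]. The largest of the β group averages thus has expectation at most 3α + √(2 ln β/s) ≤ 4α.

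Finally, each group sees one independent uniform segment per round. The expected maximum sampling error is at most √(2 ln(2N)/s) ≤ α. The total error is at most 7α. ■

*Proof of Theorem 2:* Each moment is a product of a parity of order at most ⌊k/2⌋ and one of order at most ⌈k/2⌉. Split both lists of parities into pieces of size at most m. There are J = O(d^k/m²) pairs of pieces. Assign each moment to one pair that produces it.

Let h = ⌈k/γ⌉ and β = ⌈J^{1/h}⌉ = O(d^γ). Theorem 1 gives each pair an (α/7^h)-accurate store with Õ(m) records and bits. Apply Lemma 1 along a β-ary tree of depth h, allowing empty groups, with s = Õ(1).

Since β^h ≤ 2^h J, the number of records is (βs)^h Õ(m) = Õ(d^k/m). The memory is Õ(m + βd) = Õ(m). ■

## Appendix B: Proofs

We use two facts from [24, Theorems A.1 and 3.20].

- For ε < 1, the laws N(v, σ²I) and N(v′, σ²I) are (ε, δ)-close if σ² > 2‖v − v′‖² ln(1.25/δ)/ε².
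- If two laws are (ε, δ)-close, their T-fold products are (ε√(2T ln(1/δ′)) + Tε(e^ε − 1), Tδ + δ′)-close for every δ′ ∈ (0, 1).

### A. Proof of Theorem 1

*(1) Privacy:* It suffices to consider t < n. Then S_t and S_n − S_t are independent, involve disjoint records, and each contain one of the noise terms. Only one of them contains the changed record.

Condition on the coins of the other records. Rounding commutes with integer shifts, and reduction modulo K is post-processing. It therefore suffices to compare the T-fold products of

$$H_x=(1-p)N(0,\ell I)+pN(\Phi(x),\ell I)$$

for two values of x.

Let δ_0 = δ/(8T). The two Gaussians in H_x are (1/2, δ_0)-close. We have p ≤ 1/2, as well as 1 − p + pe^{1/2} ≤ e^p and 1 − p + pe^{−1/2} ≥ e^{−p}. Hence H_x and N(0, ℓI) are (p, δ_0)-close.

Since p ≤ ε/(6√(T ln(8/δ))), composition with δ′ = δ/8 makes their products (ε/2, δ/4)-close. Passing through the product of N(0, ℓI) gives (ε, (1 + e^{1/2})δ/4)-closeness for any two values of x, as required.

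*(2) Accuracy:* First ignore the modulus. For a ≠ b, independence gives 𝔼[Y_{u,a}Y_{u,b}] = (Φ_aΦ_b)(D).

The numerator of Y_{u,a} consists of four rounded N(0, ℓ) variables and independent centered terms bounded by 1, of total variance at most 2ℓ. Let r = ⌈2 ln(2m)⌉ ≤ ℓ. Bernstein's inequality gives ‖Y_{u,a}‖_{2r} ≤ C√r, so each centered product has L^r norm at most Cr.

The Marcinkiewicz–Zygmund inequality states that a sum of T i.i.d. centered variables ξ has L^r norm at most C√(rT)‖ξ‖_r. Thus the error of (3) has L^r norm at most Cr^{3/2}/√T. Taking the maximum over m² pairs costs a factor m^{2/r} ≤ e, so the expected maximum is at most α/2.

Since 𝔼|Z_{u,a}| ≤ 4ℓ, some counter is misread with probability at most 8Tmℓ/K ≤ α/4. This adds at most α/2 to the expected error. ■

### B. The response of a pan-private store

Let n̄ = 2^{λ−1}, so that n ≤ n̄ < 2n. The *dyadic intervals* are obtained by repeatedly halving {1, …, n̄}, which we call the root. Each position lies in λ of them.

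For distributions P and Q on 𝒳, define the *interrupted dataset* as follows. Mark each dyadic interval independently with probability τ = 1/(2λ). Given the marks, draw x_1, …, x_n independently, from Q at positions in a marked interval and from P elsewhere. Each position uses P with probability

$$\rho=(1-\tau)^\lambda\ge 1/2 .$$

Write 𝔼_{P,Q} for expectation under this dataset and 𝔼_Q for expectation under i.i.d. records from Q.

**Lemma 2 (Response bound):** Fix an (ε, δ)-pan-private store with n records and M bits, and suppose η := 8nλδ ≤ 1. Let

$$\Gamma^2=\min\{400\,nM\lambda^2,\ 1200\,n^2\varepsilon^2\lambda\}.$$

For each Q there is a map ψ from 𝒳 to a Hilbert space, with 𝔼_{x∼Q}‖ψ(x)‖² ≤ Γ², such that

$$\left|\mathbb E_{P,Q}F(S_n)-\mathbb E_QF(S_n)\right|\le\rho\left(\|\psi(P)-\psi(Q)\|+\eta\right) \tag{5}$$

for every P and every function F with values in [−1, 1].

*Proof:* Extend the store to n̄ steps by updates that do nothing. Let A_t and B_t be the Markov kernels of step t when its record is drawn from Q and P, respectively. Let A_I be the product of the A_t over an interval I. Kernels act on functions to their right and on measures to their left, and μU denotes the integral of U against μ.

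Let μ_t be the law of S_t under i.i.d. Q, and let ν_t = μ_{t−1}(B_t − A_t). A dyadic interval is written I = (a, b]. If it is not a singleton, its midpoint is c and its halves are I′ = (a, c] and I″ = (c, b].

*(1) Constructing ψ:* For i ≤ t, let μ_t^{i,x} be the law of S_t when x_i = x and the other records are i.i.d. Q. Averaging the privacy inequalities shows that μ_t^{i,x} and μ_t are (ε, δ)-close.

Define 1 + f_{i,t}(x, s) as μ_t^{i,x}(s)/μ_t(s) clipped to [e^{−ε}, e^ε], with f_{i,t} = 0 where μ_t(s) = 0. Clipping on either side changes the mass by at most δ, so

$$\left\|\mu_t^{i,x}-(1+f_{i,t}(x,\cdot))\mu_t\right\|_1\le2\delta,\qquad |f_{i,t}|\le2\varepsilon . \tag{6}$$

The function z ln z − z + 1 increases as z moves away from 1, and it is at least (z − 1)²/(2e) on [0, e]. Hence, with mutual information computed under i.i.d. Q,

$$\mathbb E_{x\sim Q}\|f_{i,t}(x,\cdot)\|^2_{L^2(\mu_t)}\le 2e\,I(x_i;S_t).$$

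The records are independent, so Σ_{i≤t} I(x_i; S_t) ≤ H(S_t) ≤ M ln 2.

Let ℒ consist of the root and all left halves. For I = (a, b] ∈ ℒ, set

$$\phi_I(x)=\sum_{i\in I}f_{i,b}(x,\cdot)\in L^2(\mu_b),$$

and let φ be the direct sum of these maps. We have Σ_ℒ |I| ≤ n̄λ and Σ_ℒ |I|² ≤ 3n̄²/2. Cauchy–Schwarz with the information bound, and separately (6), give

$$\mathbb E_{x\sim Q}\|\phi(x)\|^2\le\min\{8nM\lambda,\ 24n^2\varepsilon^2\}.$$

Thus ψ = 7√λ φ satisfies the norm bound. It depends on neither P nor F. From now on, fix P and F, and let κ = ‖φ(P) − φ(Q)‖.

*(2) Summation by parts:* For any functions U_1, …, U_n̄ of the state, with values in [−1, 1], define

$$\mathcal G(U)=\sum_t\nu_tU_t,\qquad \mathcal E(U)=\sum_{|I|>1}\mathbb E_Q\left(U_b(S_b)-U_c(S_c)\right)^2 .$$

We claim that

$$|\mathcal G(U)|\le\kappa\sqrt{1+\mathcal E(U)}+\eta . \tag{7}$$

Let w_I = Σ_{i∈I} ν_i A_{(i,b]}. Then w_I = w_{I′}A_{I″} + w_{I″}, so induction on the dyadic tree gives

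$$\mathcal G(U)=w_{\rm root}U_{\bar n}+\sum_{|I|>1}w_{I'}\left(U_c-A_{I''}U_b\right). \tag{8}$$

Note that ν_i A_{(i,b]} = 𝔼_{x∼P} μ_b^{i,x} − 𝔼_{x∼Q} μ_b^{i,x}. By (6), for I ∈ ℒ the measure w_I is within 4δ|I| in ℓ_1 of (φ_I(P) − φ_I(Q))μ_b. Making these replacements changes (8) by at most

$$4\delta\bar n+8\delta\cdot\bar n(\lambda-1)/2\le\eta .$$

By the Markov property and Jensen's inequality,

$$\|U_c-A_{I''}U_b\|^2_{L^2(\mu_c)}\le\mathbb E_Q\left(U_b(S_b)-U_c(S_c)\right)^2 .$$

Cauchy–Schwarz in the direct sum now proves (7).

*(3) The hybrid identity:* Define kernels recursively by

$$R_{\{t\}}=\tau A_t+(1-\tau)B_t,\qquad R_I=\tau A_I+(1-\tau)R_{I'}R_{I''}.$$

Then R_root runs the store on the interrupted dataset.

Each t with 1 ≤ t < n̄ is the midpoint of exactly one dyadic interval. We may therefore define, from the root downward,

$$V_{\bar n}=F,\qquad V_c=R_{I''}V_b .$$

All these functions take values in [−1, 1]. Let Δ_I = μ_a(R_I − A_I)V_b. The identity

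$$R_{I'}R_{I''}-A_{I'}A_{I''}=(R_{I'}-A_{I'})R_{I''}+A_{I'}(R_{I''}-A_{I''})$$

gives Δ_I = (1 − τ)(Δ_{I′} + Δ_{I″}). For a singleton, Δ_{{t}} = (1 − τ)ν_tV_t. Consequently,

$$\mathbb E_{P,Q}F(S_n)-\mathbb E_QF(S_n)=\Delta_{\rm root}=\rho\,\mathcal G(V). \tag{9}$$

*(4) Bounding the variation:* Let W_I = R_IV_b. If |I| > 1, then

$$W_{I''}=V_c,\qquad W_I=\tau A_IV_b+(1-\tau)W_{I'} .$$

Define

$$v_I=\mu_a\left[\tau A_I(V_b^2)+(1-\tau)W_{I'}^2-W_I^2\right].$$

For a singleton {t}, use B_t(V_t²) in place of W_{I′}². At each state, the bracket is the variance of a two-component mixture with mean W_I. Keeping only the component of weight τ gives

$$v_I\ge\tau\,\mathbb E_Q\left(V_b(S_b)-W_I(S_a)\right)^2 . \tag{10}$$

Let e_I = μ_b(V_b²) − μ_a(W_I²). Substitution shows that

$$v_I=e_I-(1-\tau)(e_{I'}+e_{I''}),\qquad v_{\{t\}}=e_{\{t\}}+(1-\tau)\nu_t(V_t^2).$$

Give the root depth zero. The sum weighted by (1 − τ)^{depth} telescopes:

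$$\sum_I(1-\tau)^{{\rm depth}(I)}v_I=e_{\rm root}+\rho\,\mathcal G(V^2)\le1+\rho\,\mathcal G(V^2).$$

Every v_I is nonnegative and every weight is at least ρ. Applying (10) to the right halves bounds the left side below by ρτℰ(V). Therefore

$$\mathcal E(V)\le2\lambda\left(2+\mathcal G(V^2)\right). \tag{11}$$

*(5) Combining the bounds:* Let y = √(1 + ℰ(V)). Since |V| ≤ 1, we have ℰ(V²) ≤ 4ℰ(V), so (7) gives 𝒢(V²) ≤ 2κy + 1. By (11), y² ≤ 7λ + 4λκy, and hence y ≤ √(7λ) + 4λκ.

Let z = κ√λ. A second use of (7) gives

$$|\mathcal G(V)|\le\sqrt7\,z+4z^2+\eta .$$

If z ≤ 1, this is at most 7z + η, and (9) proves (5). If z > 1, the right side of (5) exceeds 2, so (5) holds trivially. ■

### C. Proof of Theorem 3

Let Q be uniform, and let P_j be uniform on {χ_j = 1}, so that P_j has density 1 + χ_j with respect to Q. Take ψ from Lemma 2, where now η ≤ 1/10. Set

$$\psi_j=\psi(P_j)-\psi(Q)=\mathbb E_{x\sim Q}[\chi_j(x)\psi(x)].$$

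The parities are orthonormal, so Bessel's inequality gives Σ_j ‖ψ_j‖² ≤ Γ².

In case (a), take F = q̂_j. The expectation of χ_j(D) is ρ on the interrupted dataset and 0 under i.i.d. Q. Thus the left side of (5) is at least ρ − 1/5, and ‖ψ_j‖ ≥ 1/2 for every j.

In case (b), consider the interrupted dataset for P_j. For each j′ ≠ j, the values χ_{j′}(x_i) are independent fair signs. Hence

$$\mathbb E\max_{j'\ne j}|\chi_{j'}(D)|\le\sqrt{2\ln(2N)/n}\le1/10 .$$

Since 𝔼χ_ĵ(D) ≥ ρ − 1/10, we obtain Pr[ĵ = j] ≥ 3/10. Under i.i.d. Q, at most ten indices have Pr[ĵ = j] > 1/10. For every other index, (5) with F = 1{ĵ = j} gives ‖ψ_j‖ ≥ 1/10.

In both cases Γ² ≥ N/200, which implies (4). ■

### D. Proof of Theorem 4

We first construct a sketch. A *seeded* store may read a public random seed that is not counted as memory, and it must be private for every value of the seed. The seed is removed at the end of the proof.

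**Lemma 3 (Sketching):** Let B ≥ 1. Let ψ map 𝒳 into a Euclidean ball of radius B about the origin, and let u_1, …, u_{2N} have norm at most 1. For every n ≥ CB√(ln(2N) ln(2/δ))/(αε), there is a seeded (ε, δ)-pan-private store with Õ(B√(log|𝒳|) + log|𝒳|) bits that estimates all ⟨u_j, ψ(D)⟩. On every D, its maximum error ω satisfies 𝔼 min{ω, 1} ≤ α.

*Proof:* Let

$$r=\left\lceil C\left(\frac{B\sqrt{\ln(2|\mathcal X|)\ln(2N)}}{\alpha}+\ln\frac{2N|\mathcal X|}{\alpha}\right)\right\rceil .$$

The seed consists of independent standard Gaussian matrices G_1 and G_2, with r rows each. Encode x by rounding (G_1ψ(x), G_2ψ(x)) to a grid of width α′ = cα. If any encoding has norm above 6B√r, replace all encodings by zero. By Gaussian concentration, this has probability at most |𝒳|e^{−4r} ≤ α/4.

Sum the encodings. At the start and at the end, add Gaussian noise of standard deviation σ = CB√(r ln(2/δ))/ε, rounded to the grid. As in Theorem 1, S_t and S_n − S_t are post-processings of Gaussian mechanisms on disjoint records. This proves privacy for every seed. By Markov's inequality, counters of Õ(1) bits are all read correctly except with probability α/4.

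It remains to bound the expected error by α/2 in the version with no zeroing and no modulus. Dividing by n gives

$$z_i=G_i\psi(D)+\theta\xi_i+\zeta_i,\qquad i=1,2,$$

where θ = √2σ/n, the ξ_i are standard Gaussian, and ‖ζ_i‖_∞ ≤ 2α′. The two halves are independent.

Let ŷ minimize ‖G_1y − z_1‖ over the convex hull 𝒦 of ψ(𝒳), and let v = ψ(D) − ŷ. Then ‖G_1v‖ ≤ 2‖θξ_1 + ζ_1‖. The matrix deviation inequality [25, Theorem 9.1.1] states that, for a bounded set 𝒯 and a standard Gaussian vector g,

$$\mathbb E\sup_{y\in\mathcal T}\left|\|G_1y\|-\sqrt r\|y\|\right|\le C\,\mathbb E\sup_{y\in\mathcal T}|\langle g,y\rangle| .$$

With 𝒯 = 𝒦 − 𝒦, it yields

$$\mathbb E\|v\|\le2\theta+4\alpha'+CB\sqrt{\ln(2|\mathcal X|)/r}.$$

Estimate ⟨u_j, ψ(D)⟩ by ⟨u_j, ŷ⟩ + ⟨G_2u_j, z_2 − G_2ŷ⟩/r. The error equals

$$\left(\frac1r\langle G_2u_j,G_2v+\theta\xi_2\rangle-\langle u_j,v\rangle\right)+\frac1r\langle G_2u_j,\zeta_2\rangle .$$

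Given v, the first term is an average of r independent centered variables of subexponential norm at most C(‖v‖ + θ). Since r ≥ ln(2N), Bernstein's inequality bounds its expected maximum absolute value by C(‖v‖ + θ)√(ln(2N)/r). The second term is at most 2α′‖G_2u_j‖/√r in absolute value, with expected maximum at most Cα′. Altogether, the expected error is at most

$$C\left(\frac{B\sqrt{\ln(2N)\ln(2/\delta)}}{\varepsilon n}+\frac{B\sqrt{\ln(2|\mathcal X|)\ln(2N)}}{r}+\alpha'\right)\le\frac\alpha2$$

for suitable constants. ■

We now prove the theorem. Take Γ from Lemma 2 for the given store, so that Γ = Õ(n_1) and η ≤ α.

*(1) Enclosing the statistics:* An *enclosure* consists of a map ψ into a Euclidean space and functions

$$h_j^\pm=c_j^\pm+\langle u_j^\pm,\psi\rangle,\qquad \|u_j^\pm\|\le1,$$

with constants c_j^±, such that h_j^− ≤ q_j ≤ h_j^+ on 𝒳 for every j.

Fix Q and its map ψ, whose range spans a finite-dimensional space. Applying (5) with F = q̂_j, and using accuracy and ρ ≥ 1/2, gives

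$$|q_j(P)-q_j(Q)|\le5\alpha+\|\psi(P)-\psi(Q)\|\quad\text{for all }P .$$

By the minimax theorem, over distributions P and vectors in the unit ball, some u_j^+ satisfies

$$q_j(x)\le q_j(Q)+5\alpha+\langle u_j^+,\psi(x)-\psi(Q)\rangle\quad\text{for all }x .$$

The same argument applies to −q_j. We obtain an enclosure with (h_j^+ − h_j^−)(Q) = 10α for every j.

*(2) Removing the dependence on Q:* Fix a probability vector w on the statistics. Give each enclosure the cost function

$$z(x)=\frac1\alpha\sum_jw_j\left(h_j^+(x)-h_j^-(x)\right)+\frac{\|\psi(x)\|^2}{\Gamma^2}.$$

The set of cost functions is convex. Indeed, to average two enclosures with weights t and 1 − t, average their constants and take direct sums of their maps and of their vectors, scaled by √t and √(1 − t).

By step (1), every Q admits a cost function with z(Q) ≤ 11. The separation theorem therefore gives one with max_x z(x) ≤ 12. Fix such an enclosure for each w. It satisfies, for all x,

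$$\sum_jw_j\left(h_j^+(x)-h_j^-(x)\right)\le12\alpha,\qquad\|\psi(x)\|\le4\Gamma . \tag{12}$$

By restricting to the span of ψ(𝒳), we may take all these maps into ℝ^{|𝒳|}.

*(3) The new store:* Split the n′ records into R = ⌈ln(2N)/α⌉ consecutive parts D_1, …, D_R of nearly equal length. Start with uniform weights w^1.

On part e, apply Lemma 3 to the enclosure for w^e, with B = 4Γ + 1 and a fresh seed. Keep the finished sketch. It gives estimates ĥ_{j,e}^± of h_j^±(D_e). Let ω_e be their maximum error truncated at 1, so that 𝔼ω_e ≤ α. Let g_{j,e} be ĥ_{j,e}^+ − ĥ_{j,e}^− clipped to [0, 1], and set

$$w_j^{e+1}\propto w_j^e(1+g_{j,e}).$$

The weights are functions of the finished sketches and the seed, so they need no memory. The numbers of records and bits are as claimed. Each record enters one sketch, and later parts depend on it only through that sketch's final state. Hence the store is pan-private for every seed.

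Estimate q_j(D_e) by ĥ_{j,e}^+ clipped to [−1, 1]. Because h_j^− ≤ q_j ≤ h_j^+, the error is at most 2g_{j,e} + 3ω_e. By (12), Σ_j w_j^e g_{j,e} ≤ 12α + 2ω_e. Tracking the total unnormalized weight gives, for every j,

$$2^{\sum_eg_{j,e}}\le\prod_e(1+g_{j,e})\le N\exp\left(\sum_e(12\alpha+2\omega_e)\right).$$

It follows that 𝔼 max_j R^{−1}Σ_e g_{j,e} ≤ 15α/ln 2 ≤ 22α.

Average the estimates over the parts, weighted by their lengths. Each weight is at most 2/R, so the expected maximum error is at most 2(44α + 3α) = 94α.

*(4) Removing the seed:* Given the seed and the dataset, the expected maximum error lies in [0, 2]. There are |𝒳|^{n′} datasets. By Hoeffding's inequality and a union bound, some fixed list of O(n′ ln(2|𝒳|)/α²) seeds has average error at most 95α on every dataset. Choose a seed uniformly from this list and keep its index in the state. This costs Õ(1) bits and preserves privacy. ■
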